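# The Price of Depth in the Neural Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feature-based newsvendor problem solved by training a deep neural network (DNN) on the empirical cost. The target quantile is a $\beta$-smooth function of $p$ features, and the demand density near it is bounded above but not below. We show that the attainable accuracy is governed by the degree $\gamma$ at which the training penalty grows when the network output is rescaled. Over all penalties of degree $\gamma\in[0,1]$, the best excess risk from $n$ observations is, up to logarithms,
$$n^{-r(\gamma)},\qquad r(\gamma)=\min\Big\{\frac12,\ \frac{2\beta}{(4-2\gamma)\beta+p}\Big\}.$$
The minimax exponent is $r(1)$. Choosing an architecture is a penalty of degree zero, so empirical risk minimization is polynomially suboptimal for every architecture. Weight decay on $L$ layers has degree $2/L$, so its ceiling falls with depth. Tuning does not remove this ceiling: a single demand distribution defeats all widths and all decay coefficients at once. For a range of $(\beta,p)$, one hidden layer therefore beats every deeper network by a polynomial factor. We also show that the fast rate claimed by Han, Hu, and Shen (2023) fails under their assumptions, and we give a deep estimator that is nearly minimax optimal without tuning.

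## 1. Introduction

A newsvendor who observes features before ordering wants to order a conditional quantile of demand. A popular approach trains a DNN directly on the historical overage and underage costs. The user must then choose a width, a depth, and an amount of regularization, and would like to know what these choices can achieve.

Han et al. (2023) analyze this method without assuming that the demand density is bounded away from zero. This generality matters, because demand that is intermittent or bimodal can have very little mass near the optimal order. They prove a high-probability bound of order $n^{-\beta/(2\beta+p)}$ and state an expectation bound of the faster order $n^{-2\beta/(2\beta+p)}$. They ask whether the first can be improved, and they recommend fixing a large width and tuning the depth.

We determine the best rate that training of this kind can attain. Say that a penalty has *degree* $\gamma$ if multiplying a policy by $a\ge1$ multiplies its penalty by at most $a^\gamma$. Restricting the architecture or counting parameters has degree zero. Weight decay has degree $2/L$, because the factor $a$ can be spread over $L$ layers. Theorems 1 and 2 show that the best exponent for degree $\gamma$ is exactly $r(\gamma)$.

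The reason is as follows. A smooth quantile can oscillate with amplitude $\epsilon$ in an arbitrary pattern on $K\approx\epsilon^{-p/\beta}$ cells, and tracking the pattern saves about $\epsilon^2$ in cost. A method that tracks it must charge at most $\epsilon^2$ for such patterns. It then charges at most $\epsilon^{2-\gamma}$ for the same patterns at amplitude one. Where the expected cost is nearly flat, fitting sampling noise at amplitude one lowers the empirical cost by $\sqrt{K/n}$. So the method overfits unless $\epsilon^{2-\gamma}\gtrsim\sqrt{K/n}$, and this inequality gives $r(\gamma)$.

The argument uses two distributions, so one might hope that validation escapes it. Our main result for ReLU networks, Theorem 3, rules this out. On one distribution, all minimizers for all widths, all decay coefficients, and all depths above a given value are inaccurate together. Combining this with a guarantee for shallow networks gives a reverse depth separation (Corollary 1).

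Finally, Theorem 4 answers the question of Han et al. in the negative. For their estimator, the exponent of the high-probability bound cannot be improved even in expectation.

## 2. Literature Review

Our work relates to three streams of research.

The first concerns data-driven inventory decisions. Levi et al. (2015) and Besbes and Mouchtaki (2023) study the problem without features, where the worst-case rate is $n^{-1/2}$. Ban and Rudin (2019) introduce linear and kernel rules, and Oroojlooyjadid et al. (2020) train DNNs on the newsvendor cost. Hong et al. (2026) prove a rate ceiling for a different family of methods, those based on weighting past observations. The closest paper is Han et al. (2023), whose Remark 1 gives $r(0)=2\beta/(4\beta+p)$ as an achievable exponent. We show that no architecture improves on it.

The second stream studies the optimality of empirical risk minimization (ERM). DNNs attain nearly minimax rates when the risk is curved around its minimizer (Schmidt-Hieber 2020, Farrell et al. 2021, Padilla et al. 2022). ERM can be suboptimal over large classes (Birgé and Massart 1993) and in aggregation (Lecué 2007). Closest to us, Fan et al. (2024) show that heavy-tailed noise slows least squares over ReLU networks of any width and depth, by exhibiting bad near-minimizers. Our demand is bounded, and our lower bounds cover every near-minimizer and penalized training.

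The third stream studies weight decay. The rescaling identity behind the degree $2/L$ is known (Neyshabur et al. 2015). Under squared loss, Zhang and Wang (2023) obtain rates for weight-decayed parallel networks that approach the minimax rate as depth increases. Parkinson et al. (2024) show that norm-controlled networks with three layers can be far more sample efficient than those with two, and that no reverse separation holds at the level of polynomial sample complexity. We find a reverse separation in the rate exponent.

We borrow two techniques. That approximation implies shattering is used by Yarotsky (2017) to bound network size. Our upper bound combines penalized model selection (Barron et al. 1999) with a chaining decomposition, in the spirit of Gaillard and Gerchinovitz (2015).

## 3. Penalized Neural Newsvendor with Feature Data

### 3.1. Feature-Based Newsvendor Problem

The feature vector $Z=(X,U)\in[0,1]^p\times\{0,1\}$ consists of $p$ numerical features and one indicator, such as a weekend flag. The indicator is needed only for Theorem 3 and Corollary 1. Demand $D$ lies in $[0,1]$. For a critical level $\rho\in(0,1)$, ordering $q$ costs
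$$\ell(q,d)=\rho(d-q)^++(1-\rho)(q-d)^+ .$$
A policy $f$ orders $[f(z)]$, where $[t]=\min\{1,\max\{0,t\}\}$. Its risk is $R(f)=\mathbb E\,\ell([f(Z)],D)$, and $R_n(f)$ is the corresponding average over $n$ independent observations.

Let $F(\cdot\mid z)$ be the conditional distribution function of demand. The optimal policy is $f_\rho(z)=\inf\{q\ge0:F(q\mid z)\ge\rho\}$, and the *excess risk* is $\mathcal E(f)=R(f)-R(f_\rho)$. We will often use
$$\ell(q,d)-\ell(q',d)=\int_{q'}^{q}\big(\mathbf 1\{d\le t\}-\rho\big)\,dt. \tag{1}$$

Let $\mathcal H^\beta$ contain the functions on $[0,1]^p$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B_0$, with those of highest order Hölder continuous of exponent $\beta-\lceil\beta\rceil+1$ and constant $B_0$. Fix $A,B_0\ge1$.

**Assumption 1.** (i) $f_\rho(\cdot,u)\in\mathcal H^\beta$ for $u=0,1$. (ii) $|F(q\mid z)-\rho|\le A|q-f_\rho(z)|$ for all $q\in[0,1)$.

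Let $\mathcal P$ be the set of distributions satisfying Assumption 1. Part (ii) holds when the conditional density is at most $A$. By (1), it implies the local quadratic condition of Han et al.:
$$\mathcal E(f)\le \tfrac A2\,\mathbb E\big([f(Z)]-f_\rho(Z)\big)^2. \tag{2}$$

The positive constants $c,C$ depend only on $\beta,p,\rho,A,B_0,\gamma$ and may change between lines. All results are for $n\ge C$, and all suprema and selections are taken to be measurable.

### 3.2. Newsvendor Solution Using Penalized DNNs

**Definition 1 (Degree of a Penalty).** A penalty $\Omega$ assigns a value in $[0,\infty]$ to each policy. It may depend on $n$ but not on the data. It has *degree* $\gamma$ if $\Omega(0)=0$ and $\Omega(af)\le a^\gamma\Omega(f)$ for all $f$ and all $a\ge1$. A *solution* is any $\hat f$ that minimizes $R_n(f)+\Omega(f)$ to within $1/n$.

**Example 1 (Choice of Architecture).** Take any architecture with an unconstrained linear last layer, and let $\Omega$ be zero on the functions it represents and infinite elsewhere. This is ERM, and $\Omega$ has degree zero for any width, depth, connectivity, and activation. The same holds if $\Omega(f)$ is a nondecreasing function, vanishing at zero, of the number of parameters needed to represent $f$.

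**Example 2 (Weight Decay).** A ReLU network with $L\ge2$ *layers* is
$$f(z)=W_L\big(\cdots(W_2(W_1z+b_1)^++b_2)^+\cdots\big)^++b_L ,$$
so it has $L-1$ hidden layers. An *architecture* specifies $L$ and the hidden widths, which may be left unrestricted. Weight decay uses the penalty $\lambda\,\mathrm{cost}(f)$, where $\mathrm{cost}(f)=\sum_l\|W_l\|_F^2$. Multiplying each $W_l$ by $a^{1/L}$ and each $b_l$ by $a^{l/L}$ multiplies $f$ by $a$ and its cost by $a^{2/L}$. The degree is therefore $2/L$.

## 4. Theoretical Limits: Sharp Excess Risk Bounds

We first record a benchmark. It follows from standard arguments, and we do not claim it as a contribution.

**Proposition 1.** *Every estimator satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\ge c\,n^{-r(1)}$.*

### 4.1. The Degree Determines the Rate

**Theorem 1 (Lower Bound for Any Penalty).** *Let $\gamma\in[0,1]$. For every penalty of degree $\gamma$ and every rule for selecting a solution,*
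$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\ \ge\ c\,n^{-r(\gamma)}(\log n)^{-2}.$$

Since $r(0)<r(1)$ for all $\beta$ and $p$, ERM is polynomially suboptimal for every architecture. Weight decay is polynomially suboptimal whenever $L\ge3$ and $p>4\beta/L$.

A penalty on sums of deep networks matches this bound. Let $J=\lceil\log_2\sqrt n\rceil$. Let $\mathcal G_j$ contain the ReLU networks of width $2^j$ with $\lceil\log n\rceil$ layers that are bounded by one in absolute value. With $0^0=0$ and $\inf\emptyset=\infty$, define
$$\Omega_\gamma(f)=\frac{(\log n)^3}{\sqrt n}\,\inf\Big\{\sum_{j=1}^J2^j|a_j|^\gamma:\ f=\sum_{j=1}^Ja_jg_j,\ g_j\in\mathcal G_j\Big\}.$$
This penalty has degree $\gamma$ and does not depend on $\beta$.

**Theorem 2 (Matching Upper Bound).** *Let $\gamma\in[0,1]$. Under any distribution in $\mathcal P$, with probability at least $1-1/n$, every solution for $\Omega_\gamma$ satisfies*
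$$\mathcal E(\hat f)\le C\,n^{-r(\gamma)}(\log n)^{C}.$$

Thus $\Omega_1$ is minimax optimal up to logarithms. It lets a large network into the policy only at a price proportional to its amplitude.

### 4.2. Tuning Does Not Remove the Price of Depth

In practice, the architecture and $\lambda$ are chosen from the data. The next theorem covers every such choice among the fitted networks, including that of an oracle who knows the demand distribution.

**Theorem 3 (One Instance Against All Tunings).** *Let $\gamma\in[0,1)$, and let $\mathscr A$ be any list of at most $\exp(n^c)$ ReLU architectures. There is a distribution in $\mathcal P$ under which the following holds with probability at least $1-1/n$. For every architecture in $\mathscr A$, and every $\lambda\ge0$ such that $\lambda=0$ or $2/L\le\gamma$, every network that minimizes $R_n+\lambda\,\mathrm{cost}$ to within $1/n$ has*
$$\mathcal E(\hat f)\ \ge\ c\,n^{-\frac{2\beta}{(4-2\gamma)\beta+p}}(\log n)^{-2}.$$

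With one hidden layer, weight decay has degree one and escapes this bound.

**Proposition 2.** *Suppose $2\beta\ne p+3$. Take $L=2$, unrestricted width, and $\lambda=(\log n)/\sqrt n$. Under any distribution in $\mathcal P$, with probability at least $1-1/n$, every solution satisfies*
$$\mathcal E(\hat f)\le C\,n^{-\min\{\frac12,\ \frac{2\beta}{2\beta+p+3}\}}\log n .$$

Comparing this exponent with that of Theorem 3 at $\gamma=2/L_0$ gives the following.

**Corollary 1 (Reverse Depth Separation).** *Suppose $2\beta\neq p+3$, $(2-4/L_0)\beta>3$, and $p>4\beta/L_0$ for an integer $L_0\geq3$. Let every architecture in $\mathscr A$ have at least $L_0$ layers. Under the distribution of Theorem 3, with probability at least $1-2/n$, every solution for every architecture in $\mathscr A$ and every $\lambda\ge0$ has excess risk at least $n^{c'}$ times that of the network in Proposition 2, for a constant $c'>0$.*

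For $\beta=6$ and $p=10$, the corollary applies with $L_0=3$. One hidden layer then beats every deeper network:

| Method | Rate exponent |
|---|---|
| Minimax, attained by $\Omega_1$ | $0.5$ |
| Weight decay, $L=2$ | at least $12/25=0.48$ |
| Weight decay, $L\ge3$ | at most $12/26\approx0.46$ |
| Weight decay, $L\ge4$ | at most $12/28\approx0.43$ |
| Weight decay, $L\ge8$ | at most $12/31\approx0.39$ |
| No penalty, any architecture | at most $12/34\approx0.35$ |

## 5. Extensions and Further Discussions

### 5.1. Continuous Features and a Fixed Distribution

The hard instances above place the features on a grid and depend on $n$. Neither property is needed for the estimator of Han et al. (2023).

In this subsection only, there is no indicator and outputs are not truncated to $[0,1]$. Their estimator is ERM over networks bounded by a constant $\mathcal B\ge B_0$, with width and number of hidden layers
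$$\mathcal W=38\lceil\beta\rceil^2p^{\lceil\beta\rceil}N\lceil\log_2 8N\rceil,\qquad \mathcal D=21\lceil\beta\rceil^2M\lceil\log_2 8M\rceil+2, \tag{3}$$
where $NM=\lfloor n^{p/(2p+4\beta)}\rfloor$.

**Theorem 4 (The Slow Rate Is the True Rate).** *For all $\beta$, $p$, $\rho$, and $\zeta>0$, there is a distribution, not depending on $n$, with the following properties. The features are uniform on $[0,1]^p$. Demand is independent of them and has a bounded density on $[0,1]$. With probability tending to one, every empirical risk minimizer over the above class has excess risk at least*
$$n^{-\frac{\beta}{2\beta+p}-\zeta}.$$

This distribution satisfies Assumptions 1–3 of Han et al. Hence the exponent in their Theorem 2 is sharp for their estimator, and their Theorem 3, which asserts the rate $n^{-2\beta/(2\beta+p)}$, is false as stated.

The gap in their proof occurs in the bound on the stochastic error. The loss of $\hat f$ at observation $i$ is replaced by its conditional mean given $X_i$, although $\hat f$ depends on $D_i$. Our example has a density that vanishes at the quantile, so it does not affect results that assume a positive lower bound on the density.

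### 5.2. Generalized Linear Demand

The proof of Theorem 2 uses smoothness only through an approximation rate, so $\Omega_1$ also adapts to low-dimensional structure.

**Corollary 2.** *Suppose Assumption 1(ii) holds and $f_\rho(z)=g(\theta^\top z)$, where $\theta^\top z$ ranges in a fixed bounded interval on which $g$ is $\beta$-Hölder with constant $B_0$. Then Theorem 2 holds with $p$ replaced by $1$ in the exponent, and with constants that also depend on the interval.*

For $\beta\ge1/2$, the penalty $\Omega_1$ thus attains $n^{-1/2}$ up to logarithms. Under (2), this improves on the rate $n^{-\beta/(2\beta+1)}$ that Han et al. obtain for this model.

### 5.3. Scope of the Lower Bounds

Theorem 1 cannot hold for every penalty and every solution without repeated feature values. Take $\Omega\equiv0$ and atomless features. Any policy can then be altered at the sample points to become a solution, without changing its risk. Whether Theorem 3 extends to uniform features is open.

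Theorem 3 concerns global near-minimizers of plain feedforward networks with truncated outputs and unpenalized biases. It does not cover early stopping or skip connections. Its exponent is a ceiling, and we do not show that weight decay attains it. We also make no claim about the computational cost of minimizing with $\Omega_1$.

## 6. Conclusion

When the demand density can be small near the optimal order, no choice of width and depth makes empirical cost minimization rate optimal. What matters is how the penalty responds to the amplitude of the policy. Depth weakens this response under weight decay, enough that a shallow network can be strictly better. Deep networks regain the optimal rate once each component is charged in proportion to its amplitude. It would be valuable to know whether early-stopped gradient training does this implicitly.

---

# Online Appendix to "The Price of Depth in the Neural Newsvendor"

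Throughout, $\Lambda=\log n$.

## EC.1. Auxiliary Results

Besides standard concentration, symmetrization, and contraction inequalities, we use four published facts.

**(F1)** (Bartlett et al. 2019.) For fixed input dimension, ReLU networks of width $W$ with $L$ layers have pseudo-dimension at most $CW^2L^2\log(2WL)$.

**(F2)** (van der Vaart and Wellner 1996, Bartlett et al. 2005.) A class of functions bounded by $B$ with pseudo-dimension at most $V\ge1$ has Rademacher complexity at most $CB\sqrt{V/n}$. Moreover, with probability at least $1-1/n$, every $h$ in the class satisfies
$$|\mathbb E_nh-\mathbb Eh|\le C\Big(\sqrt{\mathbb Eh^2\cdot V\Lambda/n}+BV\Lambda/n\Big),$$
where $\mathbb E_n$ is the sample average.

**(F3)** (Jiao et al. 2023, Theorem 3.3 and its corollary.) Let $h\in\mathcal H^\beta$ and let $N,M$ be positive integers, with $\mathcal W,\mathcal D$ as in (3). Some network of width $\mathcal W$ with $\mathcal D-2$ hidden layers is within $C(NM)^{-2\beta/p}$ of $h$ outside a set of arbitrarily small Lebesgue measure. After the width and depth are multiplied by constants, the bound holds on all of $[0,1]^p$.

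**(F4)** (Yang and Zhou 2023, Theorem 2.1, after rescaling the domain.) Let $h\in\mathcal H^\beta$ and $M\ge C$. Consider finite sums $\sum_ka_k(w_k^\top x+b_k)^+$ with $\|(w_k,b_k)\|_2\le1$ and $\sum_k|a_k|\le M$. If $2\beta<p+3$, one of them is uniformly within $CM^{-2\beta/(p+3-2\beta)}$ of $h$. If $2\beta>p+3$, they approximate $h$ uniformly to any accuracy.

**The grid.** For an integer $m$, split $[0,1]^p$ into $K=m^p$ cubes with centers $x_1,\dots,x_K$. Fix a smooth $\phi:\mathbb R^p\to[0,1]$ supported in $(-\frac12,\frac12)^p$ with $\phi(0)=1$, and set $\phi_j(x)=\phi(m(x-x_j))$. For a small constant $c_0\le1$ and $\epsilon=c_0m^{-\beta}$, we have
$$\epsilon\sum_jt_j\phi_j\in\mathcal H^\beta\qquad\text{for all }t\in[-1,1]^K.$$
We write $s=\sqrt{K/n}$.

## EC.2. Proofs in Section 4

### EC.2.1. The Hard Instances

Let $\kappa=\frac12\min\{\rho,1-\rho\}$. We define two demand laws by their distribution functions on $[0,1)$, with the remaining mass at $1$. Their excess costs follow from (1).

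- The *steep* law with parameter $\theta\in[0,1]$ has $F(q)=\rho+\kappa(q-\theta)$. Its quantile is $\theta$, and ordering $q$ has excess cost $\frac\kappa2(q-\theta)^2$.
- The *flat* law with parameter $\delta\le\kappa$ has $F(q)=\rho+\min\{\kappa q,\delta\}$. Its quantile is $0$, and ordering $q$ has excess cost at least $\delta q-\delta^2/(2\kappa)$. It puts mass $\rho$ at $0$ and mass $\delta$ on $(0,1)$.

For $\tau\in\{0,1\}^K$, we use three distributions. In each, $Z$ is uniform on the listed sites.

- $P^{\rm st}_\tau$ has sites $(x_j,0)$, each steep with $\theta=\epsilon\tau_j$.
- $P^{\rm fl}$ has sites $(x_j,0)$, each flat.
- $P^{\rm mix}_\tau$ has flat sites $(x_j,0)$ and steep sites $(x_j,1)$ with $\theta=\epsilon\tau_j$.

All three belong to $\mathcal P$.

**Proof of Proposition 1.** Use $P^{\rm st}_\tau$ with the slope $\kappa$ replaced by some $\kappa'\le\kappa$. Flipping $\tau_j$ moves mass $\kappa'\epsilon$ between the two atoms of demand at site $j$, and both atoms have mass at least $\kappa$. The Kullback–Leibler divergence between the two samples is therefore at most $Cn(\kappa'\epsilon)^2/K$. When this is bounded, Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives the lower bound $c\kappa'\epsilon^2$. Take first $m=1$ and $\kappa'=\kappa/\sqrt n$, and then $m=\lceil n^{1/(2\beta+p)}\rceil$ and $\kappa'=\kappa$. ∎

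For the rest of Sections EC.2.1 and EC.2.2, fix $\gamma<1$ and let $m$ be the smallest integer such that
$$\epsilon^{2-\gamma}\le s/\Lambda. \tag{EC.1}$$
Then $m^{(4-2\gamma)\beta+p}\asymp n\Lambda^2$. It follows that
$$\epsilon^2\ge c\,n^{-\frac{2\beta}{(4-2\gamma)\beta+p}}\Lambda^{-2},\qquad n^c\le K\le n^{1-c},\qquad n^{-1/2}\le s\le\epsilon .$$
The last inequality uses $s\asymp\epsilon^{2-\gamma}\Lambda$ and $\gamma<1$. We set $\delta=c_1s$, where $c_1\le1$ is the constant in Lemma EC.2, and $\eta=\kappa/1024$.

The first lemma shows that an accurate solution is cheap and cannot have passed up a large empirical gain.

**Lemma EC.1.** *Under each of the three distributions, there is an event of probability at least $1-n^{-2}$ on which the following holds for every penalty with $\Omega(0)=0$. If a solution $\hat f$ has $\mathcal E(\hat f)\le\epsilon^2$, then*

*(a) $\Omega(\hat f)\le C\epsilon^2\sqrt\Lambda$;*

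*(b) $R_n(0)-R_n(g)\le\Omega(g)+C\epsilon^2\sqrt\Lambda$ for every $g$.*

**Proof.** Let site $z$ have probability $\mu\in\{1/K,1/(2K)\}$. Suppose it receives $n_z$ observations, with empirical demand distribution $\hat F_z$. Put
$$G_z(t)=\frac{n_z}n\big(\hat F_z(t)-F(t\mid z)\big)+\Big(\frac{n_z}n-\mu\Big)\big(F(t\mid z)-\rho\big).$$
Apply Bernstein's inequality to $n_z$, the Dvoretzky–Kiefer–Wolfowitz inequality given $n_z$, and a union bound over the sites. With probability at least $1-n^{-2}$, we get $\sup_{z,t}|G_z(t)|\le C\sqrt{\Lambda/(nK)}$. By (1), on this event every $f$ satisfies
$$\big|R_n(f)-R_n(0)-R(f)+R(0)\big|=\Big|\sum_z\int_0^{[f(z)]}G_z(t)\,dt\Big|\le Cs\sqrt\Lambda\ \mathbb E\big([f(Z)]\big).$$

Suppose $\mathcal E(f)\le\epsilon^2$. The steep sites contribute at most $\epsilon+\sqrt{2\epsilon^2/\kappa}\le C\epsilon$ to $\mathbb E([f(Z)])$. The flat sites contribute at most $(\epsilon^2+\delta^2/(2\kappa))/\delta\le C\epsilon^2/s$. Also, $R(0)-R(f)\le\mathcal E(0)\le\epsilon^2$. Since $s\le\epsilon$, we obtain
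$$R_n(0)-R_n(f)\le C\epsilon^2\sqrt\Lambda .$$
Apply this to $\hat f$ and recall that $1/n\le\epsilon^2$. Comparing the objective at $\hat f$ with the objective at $0$ gives (a). Comparing it with the objective at $g$ gives (b). ∎

The second lemma shows that any set of patterns correlated with random signs can fit the noise at the flat sites. For nonempty $V\subset[0,1]^K$ and uniform $\sigma\in\{\pm1\}^K$, define
$$\omega(V)=\mathbb E\sup_{v\in V}\frac1K\sum_j\sigma_jv_j .$$
Under $P^{\rm fl}$ or $P^{\rm mix}_\tau$, define
$$\xi_j=\frac1n\sum_i\mathbf 1\{Z_i=(x_j,0)\}\big(\rho-\mathbf 1\{D_i=0\}\big).$$

**Lemma EC.2.** *There is a constant $c_1\in(0,1]$ such that each of the following holds with probability at least $1-e^{-cK}$.*

*(a) For a fixed $V$ with $\omega(V)\ge1/8$, some $v\in V$ has $\sum_j\xi_jv_j\ge3c_1s$.*

*(b) Every $g$ that orders $0$ at all steep sites satisfies $R_n(0)-R_n(g)\ge\sum_j\xi_j[g(x_j,0)]-2c_1s$.*

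**Proof.** The law of $\xi$ does not depend on $\delta$. Given the site counts, the $\xi_j$ are independent and have mean zero. Let $\sigma_j$ be the sign of $\xi_j-\mathrm{med}_j$, where $\mathrm{med}_j$ is a conditional median. Break ties at random so that each sign has conditional probability $1/2$.

Then $\sigma$ is uniform and independent of the counts. Moreover, $\mathbb E[\xi_j\mid\sigma]=\bar a\sigma_j$, where
$$\bar a=\mathbb E|\xi_1-\mathrm{med}_1|\ge\tfrac12\mathbb E|\xi_1|.$$
Since $n\ge K$, we have $\mathbb E\xi_1^2\asymp1/(nK)$ and $\mathbb E\xi_1^4\le C/(nK)^2$. Hölder's inequality gives $\mathbb E|\xi_1|\ge c/\sqrt{nK}$. By Jensen's inequality,
$$\mathbb E\sup_{v\in V}\sum_j\xi_jv_j\ \ge\ K\bar a\,\omega(V)\ \ge\ 64c_1s\,\omega(V)$$
for a suitable $c_1$. The right side is at least $8c_1s$. Changing one observation changes the supremum by at most $1/n$. By McDiarmid's inequality, the supremum is at least $4c_1s$ except with probability $e^{-32c_1^2K}$. This proves (a).

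For (b), equation (1) gives, for $v\in[0,1]$,
$$\ell(0,d)-\ell(v,d)\ge v\big(\rho-\mathbf 1\{d=0\}\big)-\mathbf 1\{0<d<1\}.$$
The number of observations at flat sites with $0<D_i<1$ is binomial with mean at most $\delta n$. It exceeds $2\delta n$ with probability at most $e^{-\delta n/3}\le e^{-cK}$. ∎

### EC.2.2. The Lower Bounds

**Proof of Theorem 1.** Proposition 1 covers $\gamma=1$ and supplies the bound $c\,n^{-1/2}$. For $\gamma<1$, it suffices to find a distribution under which $\mathcal E(\hat f)>\eta\epsilon^2$ with probability at least $1/2$.

Suppose that no $P^{\rm st}_\tau$ has this property. Then for each $\tau$, some sample lies in the event of Lemma EC.1 and gives a solution $f_\tau$ with $\mathcal E(f_\tau)\le\eta\epsilon^2$. Hence
$$\Omega(f_\tau)\le C\epsilon^2\sqrt\Lambda,\qquad \frac1K\sum_j\Big(\frac{[f_\tau(x_j,0)]}\epsilon-\tau_j\Big)^2\le\frac{2\eta}\kappa .$$

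Put $g_\tau=f_\tau/\epsilon$ and $v^\tau_j=[g_\tau(x_j,0)]$. By the degree condition and (EC.1),
$$\Omega(g_\tau)\le C\epsilon^{2-\gamma}\sqrt\Lambda\le Cs/\sqrt\Lambda .$$
Since $[t/\epsilon]=[\,[t]/\epsilon\,]$ and truncation is a contraction, $K^{-1}\sum_j|v_j^\tau-\tau_j|\le1/8$. Choosing $\tau=(1+\sigma)/2$ shows that the deterministic set $V=\{v^\tau:\tau\in\{0,1\}^K\}$ has $\omega(V)\ge\frac12-\frac18$.

Now sample from $P^{\rm fl}$. With probability at least $1/2$, the events of Lemmas EC.1 and EC.2 all hold. Some $g_\tau$ then has $R_n(0)-R_n(g_\tau)\ge c_1s$. If $\mathcal E(\hat f)\le\epsilon^2$, Lemma EC.1(b) gives
$$c_1s\le \Omega(g_\tau)+C\epsilon^2\sqrt\Lambda\le Cs/\sqrt\Lambda,$$
which is false for large $n$. So $P^{\rm fl}$ has the required property. ∎

To merge the two instances, we move a fitted pattern from the steep sites to the flat sites without adding neurons.

**Lemma EC.3.** *For every ReLU network $f$, there is a network $\tilde f$ of the same architecture such that, on $[0,1]^p$, $\tilde f(x,0)=f(x,1)$ and $\tilde f(x,1)$ is constant. Moreover, $\mathrm{cost}(\tilde f)\le(1+4p)\,\mathrm{cost}(f)$.*

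**Proof.** At $u=1$, a first-layer neuron has the form $(w^\top x+b)^+$. If $b>\|w\|_1$, it is affine on the cube. We may then lower $b$ to $\|w\|_1$ and compensate in the biases of the next layer. So assume $b\le\|w\|_1$, and replace the neuron by
$$\big(w^\top x+b-2\|w\|_1u\big)^+ .$$
The new neuron equals $(w^\top x+b)^+$ at $u=0$ and vanishes at $u=1$. Its squared weight norm is at most $(1+4p)\|w\|_2^2$. Do this for every first-layer neuron. ∎

**Proof of Theorem 3.** For an architecture $\mathsf A$ and a budget $\Gamma\ge0$, consider the networks $g$ of that architecture with $\mathrm{cost}(g)\le\Gamma$ and $g(x_j,1)\le0$ for all $j$. Let $V_{\mathsf A}(\Gamma)$ be the set of their vectors $([g(x_j,0)])_{j\le K}$. These sets increase with $\Gamma$, and $V_{\mathsf A}(0)=\{0\}$.

*Step 1: The instance.* Let $V^-_{\mathsf A}$ be the union of those $V_{\mathsf A}(\Gamma)$ with $\omega(V_{\mathsf A}(\Gamma))\le1/8$. The union is increasing, so $\omega(V^-_{\mathsf A})\le1/8$. For uniform $\sigma$, McDiarmid's inequality shows that $\sup_{v\in V^-_{\mathsf A}}K^{-1}\sum_j\sigma_jv_j$ exceeds $1/4$ with probability at most $e^{-K/128}$. The same is true for $-\sigma$.

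We choose the constant in the bound on $|\mathscr A|$ so that $\log|\mathscr A|\le\sqrt K$. By a union bound and Hoeffding's inequality, there is a vector $\sigma^*$ in which each sign has frequency at least $7/16$ and
$$\Big|\frac1K\sum_j\sigma^*_jv_j\Big|\le\frac14\qquad\text{for all }\mathsf A\in\mathscr A\text{ and }v\in V^-_{\mathsf A}. \tag{EC.2}$$
Our distribution is $P^{\rm mix}_\tau$ with $\tau=(1+\sigma^*)/2$.

*Step 2: The event.* Fix $\mathsf A$. The events in Lemma EC.2(a) for the sets $V_{\mathsf A}(\Gamma)$ with $\omega>1/8$ are nested. Their intersection therefore has probability at least $1-e^{-cK}$. Intersect these events over $\mathsf A\in\mathscr A$, and also with the events of Lemmas EC.1 and EC.2(b). The result has probability at least $1-1/n$, and we work on it.

*Step 3: An accurate solution certifies a rich set.* Suppose that a solution $\hat f$ for an admissible pair $(\mathsf A,\lambda)$ has $\mathcal E(\hat f)\le\eta\epsilon^2$. Put $y_j=[\hat f(x_j,1)]/\epsilon$. The excess cost at the steep sites gives
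$$\frac1K\sum_j|y_j-\tau_j|\le\sqrt{4\eta/\kappa}=\frac1{16}.$$

Take $\tilde f$ from Lemma EC.3 and set $g=\pm(2\tilde f/\epsilon-1)$. Choose the sign so that the constant $g(\cdot,1)$ is nonpositive. By the rescaling in Example 2, $g$ has architecture $\mathsf A$ and a representation of cost
$$\Gamma\le(1+4p)(2/\epsilon)^{2/L}\,\mathrm{cost}(\hat f).$$
Either $\lambda=0$ or $2/L\le\gamma$. In both cases, Lemma EC.1(a) and (EC.1) give
$$\lambda\Gamma\le C\epsilon^{2-\gamma}\sqrt\Lambda\le Cs/\sqrt\Lambda. \tag{EC.3}$$

The vector $v_j=[g(x_j,0)]$ belongs to $V_{\mathsf A}(\Gamma)$. It equals either $([2y_j-1])_j$ or $([1-2y_j])_j$. Both maps are 2-Lipschitz in $y_j$, so $v$ is within mean absolute distance $1/8$ of $\tau$ or of $1-\tau$. Consequently,
$$\Big|\frac1K\sum_j\sigma_j^*v_j\Big|\ge\frac7{16}-\frac18>\frac14 .$$
By (EC.2), $v\notin V^-_{\mathsf A}$. Hence $\omega(V_{\mathsf A}(\Gamma))>1/8$.

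*Step 4: Contradiction.* By Step 2, some network $g'$ of architecture $\mathsf A$ has cost at most $\Gamma$, orders $0$ at the steep sites, and satisfies $R_n(0)-R_n(g')\ge c_1s$. Lemma EC.1(b) and (EC.3) give $c_1s\le Cs/\sqrt\Lambda$, which is false for large $n$. So every solution has $\mathcal E(\hat f)>\eta\epsilon^2$. ∎

### EC.2.3. The Upper Bounds

**Proof of Theorem 2.** *Step 1: A uniform deviation bound.* We claim that, with probability at least $1-1/n$,
$$|R_n(f)-R(f)|\le\Omega_\gamma(f)+\Lambda/\sqrt n\qquad\text{for all }f. \tag{EC.4}$$

Let $f=\sum_ja_jg_j$ with $g_j\in\mathcal G_j$. Let $j^*$ be the largest index with $|a_j|>1$, and set $j^*=0$ if there is none. The partial sum $f'=\sum_{j\le j^*}a_jg_j$ is a network of width at most $2^{j^*+1}$. The remaining sum is bounded by $J$. So truncating $f'$ to $[-J,J+1]$ does not change $[f]$.

For $j>j^*$, let $t_j$ be the smallest element of $\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$ that is at least $|a_j|$. Then $t_j\le2|a_j|+1/n$. Group the policies according to $(j^*,(t_j)_{j>j^*})$. By (F1), (F2), and contraction, the losses in one group have Rademacher complexity at most
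$$\frac{C\Lambda^{3/2}}{\sqrt n}\Big(J\,2^{j^*}\mathbf 1\{j^*>0\}+\sum_{j>j^*}2^jt_j\Big)\le\frac{C\Lambda^{5/2}}{\sqrt n}\sum_j2^j|a_j|^\gamma+\frac{C\Lambda^{3/2}}n .$$
Here we used $|a_{j^*}|^\gamma\ge1$ and $|a_j|\le|a_j|^\gamma$ for $j>j^*$.

There are at most $\exp(C\Lambda\log\Lambda)$ groups, and the losses lie in $[0,1]$. Symmetrization, McDiarmid's inequality, and a union bound add a term $C\sqrt{\Lambda\log\Lambda/n}$. Taking the infimum over representations of $f$ proves (EC.4) for large $n$.

Apply (EC.4) to a solution $\hat f$ and to any $f$. This gives
$$\mathcal E(\hat f)\le\mathcal E(f)+2\Omega_\gamma(f)+3\Lambda/\sqrt n. \tag{EC.5}$$

*Step 2: Approximation.* Put $\nu=p/\beta$. For each $0\le j<J$, there is a network $f_j$ of width $2^j$ with $\lceil\Lambda\rceil$ layers such that
$$\|f_j-f_\rho\|_\infty\le C\Lambda^C2^{-2j/\nu}. \tag{EC.6}$$
To see this, apply (F3) with $M=1$ to obtain approximations $h_u$ of $f_\rho(\cdot,u)$ with error at most one. Combine them as $(h_0-2u)^++(h_1-2(1-u))^+$, and pad the depth. If the width is too small for this construction, the zero network satisfies (EC.6).

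Set $f_{-1}=0$. Each difference $f_j-f_{j-1}$ equals $a_{j+1}g_{j+1}$, with $g_{j+1}\in\mathcal G_{j+1}$ and $|a_{j+1}|\le C\Lambda^C2^{-2j/\nu}$. By (2) and (EC.5), for every $k<J$,
$$\mathcal E(\hat f)\le C\Lambda^C\Big(2^{-4k/\nu}+n^{-1/2}\sum_{j=0}^k2^{j(1-2\gamma/\nu)}\Big).$$
Choose $2^k\asymp n^{\nu/(2(\nu+4-2\gamma))}$. The right side is then at most $C\Lambda^C\big(n^{-2/(\nu+4-2\gamma)}+n^{-1/2}\big)$, as required. ∎

**Proof of Proposition 2.** Consider a network with $L=2$ and cost at most $\Gamma$. Its output weights $a_k$ and input weights $w_k$ satisfy $\sum_k|a_k|\|w_k\|_2\le\Gamma/2$.

Up to an additive constant, each neuron is a multiple of $(\bar w^\top z+\bar b)^+$ with $\|\bar w\|_2=1$ and $|\bar b|\le\sqrt{p+1}$. These normalized neurons are bounded and have bounded pseudo-dimension. The constant term of the network can be truncated to size $C(1+\Gamma)$ without changing any order. By (F2) and contraction, the losses have Rademacher complexity at most $C(1+\Gamma)/\sqrt n$.

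Take a union bound over dyadic $\Gamma\le2n$. With probability at least $1-1/n$, every network satisfies
$$|R_n(f)-R(f)|\le C\big(\mathrm{cost}(f)+\sqrt\Lambda\big)/\sqrt n .$$
For larger costs, this inequality holds trivially. As in (EC.5), it follows that
$$\mathcal E(\hat f)\le\mathcal E(f)+2\lambda\,\mathrm{cost}(f)+C\sqrt{\Lambda/n}.$$

Apply (F4) to $f_\rho(\cdot,0)$ and $f_\rho(\cdot,1)$. Subtract $(\sqrt p+1)u$ inside each neuron of the first network and $(\sqrt p+1)(1-u)$ inside each neuron of the second, and add the two networks. Rescale each neuron so that its input and output weights have equal norm. The resulting network has cost at most $CM$ and the error given in (F4).

If $2\beta<p+3$, take $M\asymp n^{(p+3-2\beta)/(2(p+3+2\beta))}$. If $2\beta>p+3$, take $M=C$. In both cases, (2) gives the claim. ∎

## EC.3. Proofs in Section 5

**Proof of Theorem 4.** Fix an integer $k\ge2$. In this proof, constants may also depend on $k$ and $\mathcal B$, and risks are computed without truncation. Let $D$ be independent of $X$, with
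$$F(\tfrac12+t)=\rho+(1-\rho)(2t)^k,\qquad F(\tfrac12-t)=\rho-\rho(2t)^k,\qquad 0\le t\le\tfrac12 .$$
The density is at most $2k$, and $f_\rho\equiv\frac12$. By (1) and Jensen's inequality, every network $\frac12+g$ in the class satisfies
$$\mathcal E(\tfrac12+g)\ge c\,\mathbb E|g(X)|^{k+1}\ge c\,\|g\|_{L^2}^{k+1}. \tag{EC.7}$$

Put $\chi_i=\rho-\mathbf 1\{D_i\le\frac12\}$ and $S(g)=\frac1n\sum_i\chi_ig(X_i)$. The $\chi_i$ are centered and independent of the features. By (1),
$$S(g)-\frac{\|g\|_\infty}n\,\#\big\{i:|D_i-\tfrac12|\le\|g\|_\infty\big\}\ \le\ R_n(\tfrac12)-R_n(\tfrac12+g)\ \le\ S(g). \tag{EC.8}$$

*Step 1: The class can fit the noise.* Let $m$ be the largest integer for which the error in (F3) is at most $\epsilon/\Lambda$. Then
$$K\asymp(NM)^2\Lambda^{-p/\beta},\qquad s\asymp n^{-\beta/(2\beta+p)}\Lambda^{-p/(2\beta)}.$$

For $\sigma\in\{\pm1\}^K$, let $h_\sigma=\sum_j\sigma_j\phi_j$. Approximate $\epsilon h_\sigma$ by (F3), divide by $\epsilon$, and use the two remaining layers to truncate to $[-1,1]$. This gives a network $g_\sigma$ within $1/\Lambda$ of $h_\sigma$ outside a set of measure at most $2^{-K}n^{-2}$. With probability at least $1-1/n$, no $X_i$ falls in any of these sets. Hoeffding's inequality given the features and a union bound over $\sigma$ then show that, with probability tending to one,
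$$\max_\sigma|S(g_\sigma)-S(h_\sigma)|\le Cs/\Lambda .$$

Next, $\max_\sigma S(h_\sigma)=\sum_j|S(\phi_j)|$. As in Lemma EC.2, comparing second and fourth moments gives $\mathbb E|S(\phi_j)|\ge c/\sqrt{nK}$. McDiarmid's inequality then gives $\sum_j|S(\phi_j)|\ge cs$ with probability at least $1-e^{-cK}$. So, for some constant $c_2>0$ and with probability tending to one, some $\sigma$ has $S(g_\sigma)\ge c_2s$.

Define $a$ by $(2a)^k=c_2s/4$. With probability tending to one, the fraction of demands within $a$ of $\frac12$ is at most $c_2s/2$. The network $\frac12+ag_\sigma$ belongs to the class. By the left inequality in (EC.8), it improves on the constant policy by at least $ac_2s/2\ge c\,s^{1+1/k}$. By the right inequality, every empirical risk minimizer $\frac12+\hat g$ satisfies
$$S(\hat g)\ge c\,s^{1+1/k}.$$

*Step 2: Fitting the noise requires a large deviation.* By (F1), the class has pseudo-dimension at most $K\Lambda^C$. Multiplying by the two-valued variable $\chi$ at most doubles this. By (F2), with probability at least $1-1/n$, all $g$ satisfy
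$$S(g)\le\Lambda^C\big(s\|g\|_{L^2}+s^2\big).$$
Since $k\ge2$ and $s$ is polynomially small, $\Lambda^Cs^2=o(s^{1+1/k})$. Hence $\|\hat g\|_{L^2}\ge s^{1/k}\Lambda^{-C}$. By (EC.7), the excess risk is at least
$$n^{-\frac{\beta}{2\beta+p}\left(1+\frac1k\right)}\Lambda^{-C}.$$
Taking $k>1/\zeta$ completes the proof. ∎

**Proof of Corollary 2.** Rescale the interval to $[0,1]$ and apply (F3) to $g$ in dimension one. Absorb the affine function of $z$ into the first layer. This gives (EC.6) with $\nu=1/\beta$, and the rest of the proof of Theorem 2 is unchanged. ∎
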